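\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\phim}{\phi^{(m)}}
\newcommand{\lpi}{\underline{\pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mineig}{eig_{\min}}

\begin{document}

\title{Ridgeless Kernel Riesz Representers:\\ Inflation, Benign Overfitting, and the Counterfactual Learning Curve}
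\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel ridge Riesz representer (KRRR) extends kernel balancing weights to a function that can be evaluated on held out data. Its generalization theory requires a large ridge penalty. Whether it can overfit benignly, as kernel regression can, has been open. I prove that it cannot. For the average treatment effect, with any bounded kernel that approximates constants and any covariate distribution, KRRR is inconsistent unless average leverage vanishes, and its error diverges near interpolation.

The fault lies in the extension, and a leverage correction repairs it. The corrected estimator remains well defined with no penalty. Its error satisfies an exact identity for every bounded kernel, distribution, and penalty. The identity yields two conditions that are sufficient for benign overfitting and, under a moment bound, necessary. No Gaussian model for the features is used. In fixed dimension, unpenalized weights from a completely monotone radial kernel are consistent if and only if the kernel's variogram is slowly varying at zero. One fixed kernel then gives a semiparametrically efficient treatment effect estimator with no penalty and no tuning.
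\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel balancing weights estimate a causal parameter by reweighting the observed units until their features resemble those of a counterfactual population. \citet{singh} views the weights as values of a function, the kernel ridge Riesz representer (KRRR). He proves that this function generalizes at the rates of kernel ridge regression, and evaluates it on held out observations for debiased machine learning.

These guarantees require a penalty so large that no observation has appreciable leverage. That paper closes by asking whether KRRR, like kernel regression, can overfit benignly. The question matters even for analysts who never set the penalty to zero. With many covariates, the customary choice $\lambda\asymp n^{-1}$ already keeps leverage away from zero.

I first show that the analogy with regression breaks down. Out of sample, the counterfactual part of KRRR is inflated by the reciprocal of one minus the leverage. For treatment effects, KRRR therefore never overfits benignly (Theorem~\ref{thm:never}). Removing the inflation gives a different function, which has a closed form and a ridgeless version.

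The main contribution is a characterization of when this corrected estimator generalizes, at any penalty including zero (Theorems~\ref{thm:identity} and~\ref{thm:iff}). It rests on an exact identity linking the error of the weights to the slope of what I call the counterfactual learning curve. The weights generalize when this curve is flat and a bias term vanishes. The identity places no restriction on the eigenfunctions or on the dimension.

As a consequence, I determine which completely monotone radial kernels overfit benignly in fixed dimension (Theorem~\ref{thm:fixed}). In high dimension, I show that the Gaussian kernel overfits benignly, and I compute the inflation of KRRR exactly (Theorem~\ref{thm:high}). Finally, I show that unpenalized balancing can be semiparametrically efficient (Corollary~\ref{cor:efficient}).

Section~\ref{sec:related} reviews related work and Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:algorithm} defines the correction and shows that it is needed. Section~\ref{sec:main} presents the characterization and its consequences. Section~\ref{sec:proof} proves the identity, and Section~\ref{sec:discussion} concludes.

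\section{Related work}\label{sec:related}

I build on kernel balancing weights \citep{wong,kallus,hmz,bruns}. \citet{hmz} prove in-sample convergence of penalized weights. \citet{kanamori} study the out-of-sample estimator for density ratios. The closest work is \citet{singh}, whose bound for general functionals requires $n\lambda$ to exceed the effective dimension. I borrow his framework, and his observation that mean square continuity orders the counterfactual and actual covariance operators.

Benign overfitting is much better understood for regression. \citet{bartlett} and \citet{tsigler} characterize it for sub-Gaussian features. \citet{liang}, \citet{ghorbani}, and \citet{barzilai} show how the high frequency part of a kernel acts as a penalty. In fixed dimension, \citet{rakhlin} prove inconsistency for the Laplace kernel, and \citet{haas} obtain consistency from sequences of spiky kernels. \citet{mallinar} distinguish benign, tempered, and catastrophic overfitting using a Gaussian heuristic.

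Regression analyses condition on the design, given which the noise has mean zero. A Riesz representer has no such noise, because all of its randomness comes from the design. In causal inference, \citet{kato} study interpolating outcome regressions, \citet{spiess} document descent phenomena for high dimensional imputation and synthetic control, and \citet{yang} analyze the risk of ridge balancing in high dimensional linear models. I am not aware of a previous characterization of when unpenalized kernel weights converge to the Riesz representer.

Several ingredients have precedents. Appending the test point to the sample is the idea behind the forecaster of \citet{vovk} and \citet{azoury}, and \citet{li} use it to evaluate a score estimator out of sample. The first half of Lemma~\ref{lem:two} is a Riesz analogue of that forecaster's regret decomposition. The inflation of an inverse sample covariance is familiar from random matrix theory. What appears to be new is to pair the regret decomposition with an exchangeability identity, which keeps it informative when the penalty is zero.

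\section{Key assumptions and main results}\label{sec:problem}

\subsection{Warm up: Correct weights, incorrect function}

Consider the average treatment effect (ATE) with a constant propensity score $\pi$. Suppose the covariate kernel equals one on the diagonal and $1-\tau$ between distinct units, where $\tau\in(0,1)$. This is a caricature of the Gaussian kernel in high dimension. With $n_1$ of the $n$ units treated and penalty $\rho=n\lambda>0$, the treated units share the weight $\beta$ that minimizes
\[
(1-\tau)(n-n_1\beta)^2+\tau n_1(1-\beta)^2+\rho n_1\beta^2.
\]
Hence $\beta\to1/\pi$, as it should. At a new treated unit, however, KRRR equals the remaining imbalance divided by $\rho$. By the first order condition, this is
\[
\frac{(1-\tau)(n-n_1\beta)}{\rho}=\beta+\frac{\tau}{\rho}(\beta-1).
\]
The weights are consistent, while the function built from them is not. Its error is unbounded as $\rho\downarrow0$.

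\subsection{RKHS notation and key assumptions}

Let $W,W_1,W_2,\ldots$ be i.i.d. The causal parameter is $\theta_0=\E\{m(W,\gamma_0)\}$, where $\gamma_0(W)=\E(Y|W)$.

\begin{assumption}[Mean square continuity]\label{as:cont}
The map $f\mapsto m(w,f)$ is linear, and $\E\{m(W,f)^2\}\leq\bar M\|f\|_2^2$ for all $f\in L_2$. The Riesz representer $\alpha_0$, defined by $\E\{m(W,f)\}=\E\{\alpha_0(W)f(W)\}$, satisfies $|\alpha_0|\leq\bar\alpha$.
\end{assumption}

\begin{assumption}[RKHS regularity]\label{as:rkhs}
$H$ is a separable reproducing kernel Hilbert space (RKHS) with kernel $k$, measurable feature map $\phi$, and $k(w,w)\leq1$. There is a bounded, measurable counterfactual feature map $\phim$ with $m(w,f)=\langle f,\phim(w)\rangle_H$ for $f\in H$.
\end{assumption}

Both assumptions hold throughout. I write $\bar C=(\bar M^{1/2}+\bar\alpha)^2$. The eigenvalues of $T=\E\{\phi(W)\otimes\phi(W)^*\}$ are $\eta_1\geq\eta_2\geq\cdots$. The approximation error of $f\in L_2$ is
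\[
\cA(f,\lambda)=\min_{f'\in H}\left\{\|f-f'\|_2^2+\lambda\|f'\|_H^2\right\}.
\]
I never assume $\alpha_0\in H$.

\begin{example}[ATE]\label{ex:ate}
Here $W=(D,X)$ and $m(w,f)=f(1,x)-f(0,x)$. The propensity score satisfies $\pi_0(x)\in[\lpi,1-\lpi]$ with $\lpi>0$, and $\alpha_0(w)=d/\pi_0(x)-(1-d)/\{1-\pi_0(x)\}$. The kernel is $k(w,w')=1_{d=d'}k_X(x,x')$. I write $\iota(w)=2d-1$, so that $\lpi\leq\iota(\alpha_0-\iota)\leq\bar\alpha$.
\end{example}

A \emph{problem} consists of a distribution, a kernel, a formula $m$, and a penalty $\rho=n\lambda\geq0$. The problem may change with $n$, provided the bounds above do not. Within the $n$th problem I also consider other sample sizes $t$, holding $\rho$ fixed.

A \emph{window} is a set $\{t:an\leq t\leq bn\}$ with $0<a<b$ fixed. I write $y_t=\bar o(z_n)$ if the average of $y_t$ over every window is $o(z_n)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

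\subsection{Preview of main results}

Let $\cR_t$ be the mean square error of the corrected estimator, weighted by the kernel's predictive variance. Let $v_t$ be the counterfactual learning curve. Section~\ref{sec:main} defines both. I prove that
\[
\cR_t=t(v_{t-1}-v_t)+\text{a telescoping term controlled by the bias}.
\]
When the bias vanishes, the relative error $\cR_t/v_t$ is therefore, on average over $t$, the elasticity of the learning curve. Overfitting is benign when doubling the sample barely lowers the curve.

\section{Leverage corrected Riesz representers}\label{sec:algorithm}

\subsection{Loss function and closed form}

Proofs for this section are in Appendix~\ref{app:algorithm}.

\begin{definition}[Balancing weights]
Given $W_1,\ldots,W_t$, the weights $\beta\in\mathbb R^t$ minimize
\[
\Big\|\sum_{i\leq t}\{\phim(W_i)-\beta_i\phi(W_i)\}\Big\|_H^2+\rho\sum_{i\leq t}\beta_i^2.
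\]
Ties are broken by least Euclidean norm. The imbalance is the function $r_t=\sum_{i\leq t}\{\phim(W_i)-\beta_i\phi(W_i)\}\in H$.
\end{definition}

For $\rho>0$, KRRR is $\tilde\alpha=\{\sum_{i\leq n}\phi(W_i)\otimes\phi(W_i)^*+\rho\}^{-1}\sum_{i\leq n}\phim(W_i)$. I study a different extension of the same weights.

\begin{definition}[Corrected estimator]
Let $\hat\alpha_t(w)$ be the balancing weight that $w$ receives in the sample $(W_1,\ldots,W_t,w)$. Its error is $e_t=\hat\alpha_t-\alpha_0$.
\end{definition}

By exchangeability, the expected generalization error of $\hat\alpha_t$ equals the expected training error of the weights in a sample of size $t+1$, for any loss function.

Let $K$ be the kernel matrix of $W_1,\ldots,W_t$, and let $\Phi f=\{f(W_i)\}_{i\leq t}$. With $\dagger$ denoting the pseudoinverse, define
\[
[f,f']_t=\langle f,f'\rangle_H-(\Phi f)^\top(K+\rho)^{\dagger}\Phi f',\qquad \sigma_t^2(w)=\rho+[\phi(w),\phi(w)]_t.
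\]
Thus $\sigma_t^2$ is the predictive variance of Gaussian process regression. The leverage of $w$, once appended to the sample, is $h_t(w)=1-\rho/\sigma_t^2(w)$.

\begin{proposition}[Closed form]\label{prop:closed}
If $\rho>0$ then $\tilde\alpha=r_n/\rho$. For any $\rho\geq0$, wherever $\sigma_t^2(w)>0$,
\[
\hat\alpha_t(w)=\frac{r_t(w)+[\phi(w),\phim(w)]_t}{\sigma_t^2(w)}.
\]
In Example~\ref{ex:ate} with $\rho>0$, it follows that $\tilde\alpha-\iota=(\hat\alpha_n-\iota)/(1-h_n)$.
\end{proposition}

Every term can be computed from $k$, $m$, and one factorization of $K+\rho$. KRRR divides the imbalance by the explicit penalty. The correction divides by the predictive variance, which adds the penalty that the kernel induces on its own.

\subsection{KRRR cannot overfit benignly}

Let $\bar h=\E\{h_n(W)\}$. This is the expected degrees of freedom per observation in a sample of size $n+1$. Interpolation corresponds to $\bar h\to1$.

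\begin{theorem}[Lower bound for KRRR]\label{thm:never}
In Example~\ref{ex:ate}, let $\lambda>0$ and $\delta=\cA(\iota,\lambda+n^{-1})^{1/2}$. Then
\[
\left(\E\|\tilde\alpha-\alpha_0\|_2^2\right)^{1/2}\geq\frac{\lpi\bar h-2\bar C^{1/2}\delta}{(1-\bar h)^{1/2}+\delta}.
\]
Suppose $\cA(\iota,n^{-1})\to0$. Then $\E\|\tilde\alpha-\alpha_0\|_2^2\to0$ requires $\bar h\to0$, and $\bar h\to1$ implies $\E\|\tilde\alpha-\alpha_0\|_2^2\to\infty$.
\end{theorem}

The condition on $\iota$ asks only that $k_X$ can approximate the constant function.

\begin{remark}[Why regression is different]
The inflation affects $\alpha_0-\iota$, the part of a unit's weight that stands in for other units. Regression corresponds to the formula $yf(w)$, which evaluates $f$ only at the unit itself. It has no such part.
\end{remark}

\section{Generalization error without regularization}\label{sec:main}

\subsection{Main result}

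Let $\zeta(w)=\phim(w)-\alpha_0(w)\phi(w)$ be the imbalance that one unit contributes under the true weights. By Riesz representation, $\E\{\zeta(W)\}=0$. Below, expectations are over both the sample and an independent test point $W$.

\begin{definition}[Learning curves and risk]
The actual and counterfactual learning curves are
\[
s_t=\E\{\sigma_t^2(W)\},\qquad v_t=\rho\|\alpha_0\|_2^2+\E[\zeta(W),\zeta(W)]_t.
\]
The risk is $\cR_t=\E\{\sigma_t^2(W)e_t(W)^2\}$.
\end{definition}

For $\lambda>0$, the second term of $v_n$ is $\lambda\E\Tr\{(\hat T+\lambda)^{-1}\Xi\}$, where $\hat T$ is the empirical analogue of $T$ and $\Xi=\E\{\zeta(W)\otimes\zeta(W)^*\}$. It is thus $\lambda$ times a version of the counterfactual effective dimension of \citet{singh}, and it stays finite as $\lambda\downarrow0$. I assume $v_n>0$.

In Example~\ref{ex:ate}, $v_t\asymp s_t$ by Lemma~\ref{lem:curves}. Up to constants, $\cR_t/v_t$ is then a mean square error whose weights average to one.

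\begin{definition}[Bias]\label{def:bias}
Let $g_t(w)=[\phi(w),\phim(w)]_t-\alpha_0(w)\sigma_t^2(w)$, and set
\[
\cB_t=\inf_{f,\cG}\left(\E\left[\frac{\{g_t(W)-f(W)1_{\cG}\}^2}{\sigma_t^2(W)}\right]+\frac{\|f\|_H^2}{t+1}\right),
\]
with $0/0=0$. The infimum is over nonrandom $f\in H$, and over events $\cG$ that depend symmetrically on $(W_1,\ldots,W_t,W)$ and satisfy $\Prob(\cG^c)\leq v_t/v_0$.
\end{definition}

The event serves only to discard degenerate samples. For interpretation, take Example~\ref{ex:ate} with $\rho=0$, and suppose $\sigma_t^2$ is constant. Then $\cB_t/s_t\leq\cA\{\alpha_0-\iota,s_t/(t+1)\}$, which is the usual approximation error at the penalty induced by the kernel.

\begin{theorem}[Exact identity]\label{thm:identity}
Let $\cC_t=\E\{g_t(W)e_t(W)\}$. For every problem and every $t\geq1$,
\begin{equation}\label{eq:identity}
\cR_t=t(v_{t-1}-v_t)+(t+1)\cC_t-t\,\cC_{t-1}.
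\end{equation}
Moreover, $\cC_t^2\leq v_t\cR_t$ and $\cC_t^2\leq\cB_t(\cR_t+6v_{\lfloor t/2\rfloor})$.
\end{theorem}

I say that the estimator \emph{generalizes} if $\cR_t=\bar o(v_n)$. When $\rho=0$, this is benign overfitting. I say that the curve is \emph{flat} if $v_{\lfloor an\rfloor}/v_n\to1$ for every $a>0$. One implication below uses a moment bound.

\begin{assumption}[Moments]\label{as:moments}
Let $\sigma_t'$ be computed from an independent sample. Uniformly over each window,
\[
\sup_w\E\left[\{\sigma_t'^2(w)/\sigma_t^2(w)\}^4\right]=O(1),\qquad \E\left\{[\zeta(W),\zeta(W)]_t^2\right\}=O(v_t^2).
\]
\end{assumption}

This assumption restricts how $\sigma_t^2(w)$ varies across samples. It does not require $\sigma_t^2(w)$ to be constant in $w$.

\begin{theorem}[Characterization]\label{thm:iff}
For any sequence of problems:
\begin{enumerate}
\item[(i)] if the curve is flat and $\cB_t=\bar o(v_n)$, then the estimator generalizes;
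\item[(ii)] if the estimator generalizes, then the curve is flat;
\item[(iii)] if the estimator generalizes and Assumption~\ref{as:moments} holds, then $\cB_t=\bar o(v_n)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} proves Theorem~\ref{thm:identity} and parts (i) and (ii). The remaining proofs for this section are in Appendices~\ref{app:main} and~\ref{app:kernels}.

The definition of generalization involves a weight, and an average over sample sizes. The next result removes both.

\begin{proposition}[Unweighted error at one sample size]\label{prop:single}
(i) For $t\geq1$ and $u=\lfloor t/2\rfloor$,
\[
\E\Big[\mineig(K+\rho)\cdot\frac1t\sum_{i\leq t}\{\beta_i-\alpha_0(W_i)\}^2\Big]\leq\frac2t\sum_{j=u}^{t-1}(\cR_j+v_u-v_j).
\]
(ii) Suppose the estimator generalizes, $s_{\lfloor n/2\rfloor}=O(v_n)$, and $v_n/\sigma_n^2(W)=O_p(1)$. Then $e_n(W)=o_p(1)$. Hence $\hat\alpha_n$, censored at any fixed level of at least $\bar\alpha$, converges to $\alpha_0$ in mean square.
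\end{proposition}

\begin{corollary}[Customary penalties and the spectrum]\label{cor:spectrum}
Consider Example~\ref{ex:ate}.
\begin{enumerate}
\item[(i)] Suppose $\lambda\geq c/n$. Then $\E\|\hat\alpha_t-\alpha_0\|_2^2\to0$ uniformly over each window if and only if the curve is flat and $\cB_t=\bar o(v_n)$.
\item[(ii)] Suppose $\rho+\sum_{j>n}\eta_j\geq c$. Then the curve is flat if and only if $n\eta_{\lceil\epsilon n\rceil}=o(\rho+\sum_{j>n}\eta_j)$ for every $\epsilon>0$.
\end{enumerate}
\end{corollary}

The criterion in (ii) is an effective rank condition of the kind in \citet{bartlett}. Here it arises with no assumption on the eigenfunctions.

\subsection{Which kernels overfit benignly?}

The identity also quantifies overfitting that is not benign.

\begin{corollary}[Tempered overfitting]\label{cor:tempered}
Fix a problem that does not change with $n$.
\begin{enumerate}
\item[(i)] For all $n$, $n^{-1}\sum_{n\leq t<2n}\cR_t\leq3v_{\lfloor n/2\rfloor}$.
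\item[(ii)] If $v_n=O(n^{-\vartheta})$ with $\vartheta\in(0,1]$, then $\limsup_n\cR_n/v_n\geq\vartheta^2$.
\item[(iii)] If $v_n$ is regularly varying with index $-\vartheta$ and $\cB_t=\bar o(v_n)$, then the ratio $\sum_{n<t\leq2n}\cR_t\big/\sum_{n<t\leq2n}v_t$ converges to $\vartheta$.
\end{enumerate}
\end{corollary}

Part (ii) covers the Gaussian and Mat\'ern kernels in fixed dimension. Take Example~\ref{ex:ate} with $\rho=0$ and any covariate distribution on $[0,1]^p$. Suppose $\|\phi(d,x)-\phi(d,x')\|_H^2\leq C|x-x'|^{\kappa}$ for some $\kappa>0$. Partition each treatment arm into cubes of side $z$. The test point's cube is empty with probability $O(z^{-p}/n)$, so $s_n=O(z^\kappa+z^{-p}/n)$. Thus (ii) applies with $\vartheta=\kappa/(\kappa+p)$, and the relative risk does not vanish.

This points to kernels that are rougher than any power. Consider the completely monotone radial kernels
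\begin{equation}\label{eq:radial}
k_X(x,x')=\int_0^\infty e^{-u|x-x'|}\,\mathrm d\nu(u)=1-\psi(|x-x'|),
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. The variogram $\psi$ is increasing and concave. It is slowly varying at zero if $\psi(z/2)/\psi(z)\to1$ as $z\downarrow0$.

\begin{theorem}[Fixed dimension]\label{thm:fixed}
In Example~\ref{ex:ate}, fix a kernel of the form \eqref{eq:radial} and set $\rho=0$. Fix a distribution under which $X$ has a density on $[0,1]^p$ that is bounded above and away from zero. Then $\hat\alpha_n(W)-\alpha_0(W)=o_p(1)$ if and only if $\psi$ is slowly varying at zero.
\end{theorem}

No smoothness of the propensity score or of the density is needed. In high dimension, smooth kernels succeed as well.

\begin{theorem}[High dimension]\label{thm:high}
In Example~\ref{ex:ate}, let $X\in\{-1,1\}^p$ have mass function at most $C2^{-p}$. Let $k_X(x,x')=\sum_{j\geq0}F_j(x^\top x'/p)^j$, with fixed $F_j>0$ that sum to one. Fix $\rho\geq0$, $\epsilon>0$, and an integer $\ell\geq0$. Suppose $p^{\ell+\epsilon}\leq n\leq p^{\ell+1-\epsilon}$ and $\cA(\alpha_0,n^{-1})\to0$. Then
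\[
\frac1n\sum_{i\leq n}\{\beta_i-\alpha_0(W_i)\}^2=o_p(1),\qquad\hat\alpha_n(W)=\alpha_0(W)+o_p(1).
\]
If $\rho>0$, then with $\tau=\sum_{j>\ell}F_j$,
\[
\tilde\alpha(W)=\alpha_0(W)+\frac\tau\rho\{\alpha_0(W)-\iota(W)\}+o_p(1).
\]
\end{theorem}

The Gaussian kernel $\exp\{-|x-x'|^2/(2p)\}$ has $F_j=1/(e\,j!)$. The approximation condition holds when each $\alpha_0(d,\cdot)$ is a polynomial of degree at most $\ell$, e.g.\ when $\pi_0$ is a decision tree of depth $\ell$. The inflation in the warm up therefore occurs with a standard kernel and the customary penalty.

\subsection{Semiparametric efficiency without a penalty}

\begin{corollary}[Efficiency]\label{cor:efficient}
In the setting of Theorem~\ref{thm:fixed}, take $\mathrm d\nu(u)=1_{u>e}\,\mathrm du/(u\ln^2u)$. Suppose $\gamma_0\in L_2$ and $\mathrm{var}(Y|W)$ is bounded. Let $\hat\theta=n^{-1}\sum_{i\leq n}\beta_iY_i$. Then $\hat\theta=\theta_0+o_p(1)$. If each $\gamma_0(d,\cdot)$ belongs to a Sobolev space of some order greater than $p/2$, then
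\[
n^{1/2}(\hat\theta-\theta_0)\leadsto\mathcal N\big(0,\mathrm{var}[m(W,\gamma_0)+\alpha_0(W)\{Y-\gamma_0(W)\}]\big).
\]
\end{corollary}

The limiting variance is the efficiency bound of \citet{hahn}. The estimator equals the plug-in of a regression that interpolates the noisy outcomes. Its kernel depends on neither the sample size nor the smoothness.

The correction also keeps the classical rates when the penalty is large, after averaging over sample sizes as in online learning.

\begin{proposition}[Large penalties]\label{prop:classical}
If $\lambda\geq n^{-1}$, then
\[
\E\Big\|\frac1n\sum_{t<n}\hat\alpha_t-\alpha_0\Big\|_2^2\leq\cA(\alpha_0,\lambda)+\frac{2\bar C}{n}\sum_j\ln(1+\eta_j/\lambda).
\]
\end{proposition}

For example, suppose $\alpha_0\in H$ and $\eta_j=O(j^{-b})$ with $b>1$. The choice $\lambda=n^{-b/(b+1)}$ gives the rate $n^{-b/(b+1)}$. This is the rate that \citet{singh} obtains for KRRR in the same case, without its logarithmic factor.

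\section{Proof via the counterfactual learning curve}\label{sec:proof}

The argument has three steps: (i) write the balancing loss as a squared distance to a subspace; (ii) compute its expectation in two ways; (iii) control the discrepancy using the fact that the weights balance.

\subsection{Geometry}

I absorb the penalty into the features. Let $(\mathbf b_i)$ be the standard basis of $\ell_2$. In $H\oplus\ell_2$, define
\[
x_i=\phi(W_i)+\rho^{1/2}\mathbf b_i,\qquad\xi_i=\phim(W_i)-\alpha_0(W_i)x_i.
\]
For a finite index set $I$, let $U_I=\sum_{i\in I}\xi_i$, and let $P_I$ project onto the orthogonal complement of $\{x_i:i\in I\}$. Write $U_t$ and $P_t$ when $I=\{1,\ldots,t\}$. The balancing loss is $\|\sum_{i\leq t}\{\phim(W_i)-\beta_ix_i\}\|^2$, so its minimizer satisfies
\begin{equation}\label{eq:projection}
\sum_{i\leq t}\{\beta_i-\alpha_0(W_i)\}x_i=U_t-P_tU_t.
\end{equation}
The $H$ component of $P_tU_t$ is $r_t$. Let $q_t=\E\|P_tU_t\|^2$ be the expected minimal loss.

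The Gram matrix of $x_1,\ldots,x_t$ is $K+\rho$, so $[f,f']_t=\langle f,P_tf'\rangle$ for $f,f'\in H$. Taking $W=W_{t+1}$,
\[
\sigma_t^2(W)=\|P_tx_{t+1}\|^2,\qquad g_t(W)=\langle x_{t+1},P_t\xi_{t+1}\rangle,\qquad v_t=\E\|P_t\xi_{t+1}\|^2.
\]
In particular $\E(g_t^2/\sigma_t^2)\leq v_t$. Since the ranges of $(P_t)$ are nested, $s_t$ and $v_t$ are nonincreasing.

Apply $P_t$ to \eqref{eq:projection} at sample size $t+1$, then take the inner product with $x_{t+1}$. These two operations give
\begin{equation}\label{eq:update}
e_t(W)P_tx_{t+1}=P_tU_{t+1}-P_{t+1}U_{t+1},\qquad\sigma_t^2e_t=r_t+g_t.
\end{equation}

Finally, let $I$ and $J$ be disjoint. Given the observations in $I$, the $H$ components $\zeta(W_j)$ of $(\xi_j)_{j\in J}$ are independent with mean zero. Their $\ell_2$ components are orthogonal to each other, to $U_I$, and to every $x_i$ with $i\in I$. Cross terms therefore vanish:
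\begin{equation}\label{eq:orth}
\E\|P_IU_J\|^2=|J|v_{|I|},\qquad\E\|P_I(U_I+U_J)\|^2=q_{|I|}+|J|v_{|I|}.
\end{equation}

\subsection{Two expressions for the balancing loss}

\begin{lemma}[Main lemma]\label{lem:two}
For every $t\geq0$,
\begin{equation}\label{eq:two}
q_{t+1}-q_t=v_t-\cR_t,\qquad q_{t+1}=(t+1)(v_t-\cC_t).
\end{equation}
Moreover, $q_t\leq2tv_{\lfloor t/2\rfloor}$.
\end{lemma}

\begin{proof}
Since $P_tx_{t+1}$ is orthogonal to the range of $P_{t+1}$, \eqref{eq:update} gives
\[
\|P_tU_{t+1}\|^2=\|P_{t+1}U_{t+1}\|^2+\sigma_t^2(W)e_t(W)^2.
\]
By \eqref{eq:orth}, the left side has expectation $q_t+v_t$. This proves the first identity and shows that $\cR_t<\infty$.

Next, $\|P_{t+1}U_{t+1}\|^2=\sum_{i\leq t+1}\langle\xi_i,P_{t+1}U_{t+1}\rangle$. The summands are exchangeable. By \eqref{eq:update}, the last one equals
\[
\langle\xi_{t+1},P_tU_t\rangle+\|P_t\xi_{t+1}\|^2-g_t(W)e_t(W).
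\]
The first term is $\langle\zeta(W),r_t\rangle_H$, which has mean zero. This proves the second identity.

For the bound, split $\{1,\ldots,t\}$ into sets $I$ and $J$ of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Then $P_tU_t=P_t(P_IU_J+P_JU_I)$, and \eqref{eq:orth} applies to each term.
\end{proof}

I record two consequences. For $u\leq t$, summing the first identity and using \eqref{eq:orth},
\begin{align}
\sum_{j=u}^{t-1}\cR_j&\leq2uv_{\lfloor u/2\rfloor}+(t-u)v_u,\label{eq:apriori}\\
\E\|(P_u-P_t)U_t\|^2&=q_u+(t-u)v_u-q_t=\sum_{j=u}^{t-1}(\cR_j+v_u-v_j).\label{eq:block}
\end{align}

\begin{lemma}[Balance out of sample]\label{lem:balance}
Let $f\in H$ be nonrandom, and let $\cG$ depend symmetrically on $W_1,\ldots,W_{t+1}$. If $1_\cG f(W)e_t(W)$ is integrable, then
\begin{equation}\label{eq:balance}
(t+1)\E\{1_\cG f(W)e_t(W)\}=\E\{1_\cG\langle f,U_{t+1}-P_{t+1}U_{t+1}\rangle\}.
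\end{equation}
The right side is at most $\|f\|_H[q_{t+1}^{1/2}+\{(t+1)v_0\Prob(\cG^c)\}^{1/2}]$ in absolute value.
\end{lemma}

\begin{proof}
Take the inner product of \eqref{eq:projection} with $f$, multiply by $1_\cG$, and use exchangeability. The variable $\langle f,U_{t+1}\rangle$ has mean zero and variance at most $(t+1)v_0\|f\|_H^2$. Its expectation on $\cG$ is minus its expectation on $\cG^c$. Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

\subsection{Collecting results}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Substituting the second identity in \eqref{eq:two} into the first gives \eqref{eq:identity}. By Cauchy--Schwarz, $\cC_t^2\leq\E(g_t^2/\sigma_t^2)\cR_t\leq v_t\cR_t$.

Now take $(f,\cG)$ as in Definition~\ref{def:bias}, with $V=\E\{(g_t-f1_\cG)^2/\sigma_t^2\}$ finite. Then $\E|(g_t-f1_\cG)e_t|\leq(V\cR_t)^{1/2}$, so $1_\cG fe_t$ is integrable. Lemmas~\ref{lem:two} and~\ref{lem:balance} give
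\[
|\cC_t|\leq V^{1/2}\cR_t^{1/2}+\frac{\|f\|_H}{(t+1)^{1/2}}(2^{1/2}+1)v_{\lfloor t/2\rfloor}^{1/2}.
\]
Apply Cauchy--Schwarz in $\mathbb R^2$, note that $(2^{1/2}+1)^2\leq6$, and take the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}(i) and (ii)]
Fix $a<1<b$. For integers $t_0\in[an/2,an)$ and $t_1\in[bn,2bn]$, summing \eqref{eq:identity} gives
\begin{equation}\label{eq:sum}
\sum_{t_0<t\leq t_1}\cR_t=\sum_{t_0<t\leq t_1}t(v_{t-1}-v_t)+(t_1+1)\cC_{t_1}-(t_0+1)\cC_{t_0}.
\end{equation}

(i) By flatness and \eqref{eq:apriori}, the average of $\cR_t$ over any window is $O(v_n)$. By Markov's inequality, both endpoints can be chosen so that $\cR_t=O(v_n)$ and $\cB_t=o(v_n)$ there. Then $\cC_{t_0}$ and $\cC_{t_1}$ are $o(v_n)$. The remaining sum on the right is at most $t_1(v_{t_0}-v_{t_1})=o(nv_n)$.

(ii) Choose both endpoints so that $\cR_t=o(v_n)$ there. Since $\cC_t^2\leq v_t\cR_t$ and $v_n\leq v_{t_0}$, both $\cC_{t_0}$ and $\cC_{t_1}$ are $o(v_{t_0})$. Then \eqref{eq:sum} gives $t_0(v_{t_0}-v_{t_1})=o(nv_{t_0})$. Hence $v_{t_1}/v_{t_0}\to1$, and flatness follows by monotonicity.
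\end{proof}

\section{Discussion}\label{sec:discussion}

Kernel balancing weights can overfit benignly, but their usual extension to a function cannot. The two differ by a leverage factor, which an analyst can compute and remove before using KRRR on held out data. After the correction, the error is governed by the slope of the counterfactual learning curve.

Several questions remain. I prove necessity of the bias condition only under Assumption~\ref{as:moments}. I do not derive sharp rates in the ridgeless case, and Corollary~\ref{cor:efficient} places the regression in a large RKHS. Future work may also study weights constrained to be nonnegative, for which the loss is a distance to a cone.

\begin{thebibliography}{99}\small

\bibitem[Azoury and Warmuth(2001)]{azoury} Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43.

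\bibitem[Bartlett et al.(2020)]{bartlett} Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{PNAS}, 117.

\bibitem[Barzilai and Shamir(2024)]{barzilai} Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. \emph{ICML}.

\bibitem[Bingham et al.(1987)]{bingham} Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bruns-Smith et al.(2023)]{bruns} Bruns-Smith, D., Dukes, O., Feller, A., and Ogburn, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.

\bibitem[Ghorbani et al.(2021)]{ghorbani} Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49.

\bibitem[Haas et al.(2023)]{haas} Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

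\bibitem[Hahn(1998)]{hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66.

\bibitem[Hirshberg et al.(2019)]{hmz} Hirshberg, D. A., Maleki, A., and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Kallus(2020)]{kallus} Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{JMLR}, 21.

\bibitem[Kanamori et al.(2012)]{kanamori} Kanamori, T., Suzuki, T., and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. \emph{Machine Learning}, 86.

\bibitem[Kato and Imaizumi(2022)]{kato} Kato, M. and Imaizumi, M. (2022). Benign-overfitting in conditional average treatment effect prediction with linear regression. arXiv:2202.05245.

\bibitem[Ledoux and Talagrand(1991)]{ledoux} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

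\bibitem[Li and Turner(2018)]{li} Li, Y. and Turner, R. E. (2018). Gradient estimators for implicit models. \emph{ICLR}.

\bibitem[Liang and Rakhlin(2020)]{liang} Liang, T. and Rakhlin, A. (2020). Just interpolate: Kernel ``ridgeless'' regression can generalize. \emph{Annals of Statistics}, 48.

\bibitem[Mallinar et al.(2022)]{mallinar} Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., and Nakkiran, P. (2022). Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. \emph{NeurIPS}.

\bibitem[Micchelli and Wahba(1981)]{micchelli} Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press.

\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Pitt(1978)]{pitt} Pitt, L. D. (1978). Local times for Gaussian vector fields. \emph{Indiana University Mathematics Journal}, 27.

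\bibitem[Rakhlin and Zhai(2019)]{rakhlin} Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}.

\bibitem[Singh(2021)]{singh} Singh, R. (2021). Kernel ridge Riesz representers: Generalization, mis-specification, and the counterfactual effective dimension. arXiv:2102.11076, revised 2024.

\bibitem[Spiess et al.(2023)]{spiess} Spiess, J., Imbens, G., and Venugopal, A. (2023). Double and single descent in causal inference with an application to high-dimensional synthetic control. \emph{NeurIPS}.

\bibitem[Tsigler and Bartlett(2023)]{tsigler} Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. \emph{JMLR}, 24.

\bibitem[Vershynin(2012)]{vershynin} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.

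\bibitem[Vovk(2001)]{vovk} Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review}, 69.

\bibitem[Wong and Chan(2018)]{wong} Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. \emph{Biometrika}, 105.

\bibitem[Yang et al.(2026)]{yang} Yang, F., Lei, H., Chen, Y., and Du, J.-H. (2026). Risk-calibrated balancing for high-dimensional causal extrapolation. arXiv:2609.34482.

\end{thebibliography}

\appendix

\section{Deferred proofs from Section~\ref{sec:algorithm}}\label{app:algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The first order condition for the weights is $r_n(W_i)=\rho\beta_i$. Substituting it into the definition of $r_n$ shows that $r_n/\rho$ solves the equation defining $\tilde\alpha$. The formula for $\hat\alpha_t$ is the second part of \eqref{eq:update}.

In Example~\ref{ex:ate}, the features of the two arms are orthogonal and $P_t$ preserves this splitting. Hence $[\phi(w),\phim(w)]_t=\iota(w)\{\sigma_t^2(w)-\rho\}$. It follows that $\hat\alpha_n=(1-h_n)\tilde\alpha+h_n\iota$.
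\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
Let $f\in H$ attain $\cA(\iota,\lambda+n^{-1})$. By Proposition~\ref{prop:closed},
\[
\E\{f(1-h_n)(\tilde\alpha-\alpha_0)\}=\E\{fh_n(\alpha_0-\iota)\}+\E(fe_n).
\]
Since $\|f-\iota\|_2\leq\delta$ and $h_n\in[0,1]$, the first term on the right is at least $\lpi\bar h-\bar\alpha\delta$. By \eqref{eq:two} and Lemma~\ref{lem:curves}(i) below, $q_{n+1}\leq(n+1)v_0\leq(n+1)\bar C(1+\rho)$. Lemma~\ref{lem:balance}, with $\cG$ the sure event, then gives
\[
|\E(fe_n)|\leq\bar C^{1/2}(\lambda+n^{-1})^{1/2}\|f\|_H\leq\bar C^{1/2}\delta.
\]
On the left, $[\E\{f^2(1-h_n)^2\}]^{1/2}\leq(1-\bar h)^{1/2}+\delta$. Cauchy--Schwarz proves the inequality.

Finally, $\bar h\leq1/(1+\rho)$. Along any subsequence on which $\bar h$ stays away from zero, $\rho$ is therefore bounded, and $\delta^2\leq(1+\rho)\cA(\iota,n^{-1})\to0$. Both conclusions follow.
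\end{proof}

\section{Deferred proofs for the main result}\label{app:main}

\subsection{Necessity of the bias condition}

\begin{proof}[Proof of Theorem~\ref{thm:iff}(iii)]
In Definition~\ref{def:bias}, take the sure event and $f=-\E(r_t)\in H$. Let $V_t=\E\{(g_t-f)^2/\sigma_t^2\}$. Primes denote an independent sample of size $t$, and $\E'$ averages over that sample only.
\begin{enumerate}
\item Decomposition. By \eqref{eq:update}, $g_t-f=\E'(g_t-g_t')+\E'(\sigma_t'^2e_t')$ pointwise. Also $\{\E'(\sigma_t'^2e_t')\}^2\leq\E'(\sigma_t'^2)\E'(\sigma_t'^2e_t'^2)$. By Assumption~\ref{as:moments},
\[
V_t\leq2\E\{(g_t-g_t')^2/\sigma_t^2\}+C\cR_t.
\]
\item Pooling. Let $P$, $P'$, and $P''$ be the projections for the first, second, and pooled samples. Set $Z=\|(P-P'')\zeta(W)\|^2$ and $Z'=\|(P'-P'')\zeta(W)\|^2$. Each has mean $v_t-v_{2t}$. Since $g_t(w)=\langle\phi(w),P\zeta(w)\rangle-\rho\alpha_0(w)$,
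\[
(g_t-g_t')^2\leq2\sigma_t^2Z+2\sigma_t'^2Z'.
\]
Moreover $Z'\leq\|P'\zeta(W)\|^2$. By H\"older's inequality and Assumption~\ref{as:moments},
\[
\E(Z'\sigma_t'^2/\sigma_t^2)\leq(\E Z')^{1/2}(\E Z'^2)^{1/4}[\E\{(\sigma_t'^2/\sigma_t^2)^4\}]^{1/4}\leq C\{v_t(v_t-v_{2t})\}^{1/2}.
\]
The curve is flat by part (ii), so $V_t=\bar o(v_n)$.
\item Norm. Since $\sigma_{t-1}^2\geq\sigma_t^2$, we have $\E(f^2/\sigma_{t-1}^2)\leq2V_t+2v_t$. Hence $fe_{t-1}$ is integrable, and by \eqref{eq:balance},
\[
\|f\|_H^2=\E\langle f,U_t-P_tU_t\rangle=t\,\E(fe_{t-1})\leq t\{2\cR_{t-1}(V_t+v_t)\}^{1/2}.
\]
\end{enumerate}
Therefore $\cB_t\leq V_t+\{2\cR_{t-1}(V_t+v_t)\}^{1/2}$. Average over a window and apply Cauchy--Schwarz.
\end{proof}

\subsection{Unweighted error at one sample size}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
(i) Let $\varepsilon_i=\beta_i-\alpha_0(W_i)$. By \eqref{eq:projection}, $(P_u-P_t)U_t=\sum_{u<i\leq t}\varepsilon_iP_ux_i$. This vector is a linear combination of $x_1,\ldots,x_t$ whose coefficient on $x_i$ is $\varepsilon_i$ for $i>u$. Its squared norm is therefore at least $\mineig(K+\rho)\sum_{u<i\leq t}\varepsilon_i^2$. Conclude by \eqref{eq:block}, exchangeability, and $t-u\geq t/2$.

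(ii) Write $\sum_{n<t\leq2n}\cR_t=\epsilon_nnv_n$, where $\epsilon_n\to0$. Minimizing over the first $1+\lfloor n\epsilon_n^{1/2}\rfloor$ terms gives a $t>n$ with $t-n=o(n)$ and $\cR_t=o(v_n)$. Let
\[
\Delta=P_tU_t-P_nU_n=P_n(U_t-U_n)-(P_n-P_t)U_t.
\]
By \eqref{eq:orth}, \eqref{eq:block}, and flatness, $\E\|\Delta\|^2=o(nv_n)$.

The $H$ component of $\Delta$ is $f=r_t-r_n$. Since $\Delta$ is orthogonal to $x_1,\ldots,x_n$, we have $\sum_{i\leq n}f(W_i)^2\leq\rho\|\Delta\|^2$. For the same reason, $f(w)=\langle\Delta,P_u\phi(w)\rangle$ with $u=\lfloor n/2\rfloor$. Define
\[
Z=\sup_{\|y\|\leq1}\Big|\int|\langle y,P_u\phi(w)\rangle|\,\mathrm d\Prob(w)-\frac1{n-u}\sum_{u<i\leq n}|\langle y,P_u\phi(W_i)\rangle|\Big|.
\]
Then $\int|f|\,\mathrm d\Prob\leq\|\Delta\|[\{\rho/(n-u)\}^{1/2}+Z]$.

Condition on the first $u$ observations. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux} bound the $L_2$ norm of $Z$ by four times that of the Rademacher average of the vectors $P_u\phi(W_i)$. Thus $\E(Z^2)\leq16s_u/(n-u)$. Since $\rho\leq s_u=O(v_n)$, it follows that $\E|f(W)|=o(v_n)$.

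For an independent test point, $g_n-g_t=\langle\phi(W),(P_n-P_t)\zeta(W)\rangle$. By \eqref{eq:update},
\[
\E|\sigma_n^2e_n|\leq(s_t\cR_t)^{1/2}+\E|f(W)|+\{s_n(v_n-v_t)\}^{1/2}=o(v_n).
\]
Since $v_n/\sigma_n^2(W)=O_p(1)$, we conclude that $e_n(W)=o_p(1)$. The censored estimator converges by bounded convergence.
\end{proof}

\subsection{Learning curves and the spectrum}

Part (i) of the next lemma adapts the main lemma of \citet{singh}. The lower bound in part (ii) goes back to \citet{micchelli}.

\begin{lemma}[Learning curves]\label{lem:curves}
(i) For $u\leq t$, we have $v_t-\rho\|\alpha_0\|_2^2\leq\bar C(s_t-\rho)$, $v_t\leq\bar Cs_t$, and $v_u-v_t\leq\bar C(s_u-s_t)$. In Example~\ref{ex:ate}, also $v_t\geq\lpi^2s_t$ and $v_u-v_t\geq\lpi^2(s_u-s_t)$.

(ii) Let $S(t)=\rho+\sum_{j>t}\eta_j$. For integers $t\geq1$ and $J\geq0$, we have $S(t)\leq s_t\leq S(J)+(1+\rho)J/t$.
\end{lemma}

\begin{proof}
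(i) For $f\in H$, $\langle f,\Xi f\rangle_H=\E[\{m(W,f)-\alpha_0(W)f(W)\}^2]\leq\bar C\langle f,Tf\rangle_H$. Take traces against the projection $Q=P_t$ or $Q=P_u-P_t$. This gives $\E\|Q\zeta(W)\|^2\leq\bar C\E\|Q\phi(W)\|^2$, and also $\|\alpha_0\|_2^2\leq\bar C$.

In Example~\ref{ex:ate}, the component of $\zeta(w)$ in the arm of $w$ is $\{\iota(w)-\alpha_0(w)\}\phi(w)$. Since $Q$ preserves the arms, $\|Q\zeta(w)\|\geq\lpi\|Q\phi(w)\|$. Also $|\alpha_0|\geq1$.

(ii) We have $\sigma_t^2(w)-\rho=\min_{y\in\mathbb R^t}\{\|\phi(w)-\sum_iy_i\phi(W_i)\|_H^2+\rho|y|^2\}$. The mean square distance from $\phi(W)$ to a fixed $t$-dimensional subspace is at least $\sum_{j>t}\eta_j$, which gives the lower bound.

For the upper bound, we may assume $\eta_J>0$ or $J=0$. Let $(\varphi_j)$ be the $L_2$ orthonormal eigenfunctions, and take $y_i=t^{-1}\sum_{j\leq J}\varphi_j(w)\varphi_j(W_i)$. The mean of $\sum_iy_i\phi(W_i)$ is the projection of $\phi(w)$ onto the leading $J$ eigenvectors. Its variance is at most $\E|y|^2=t^{-1}\sum_{j\leq J}\varphi_j(w)^2$. Integrate over $w$.
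\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
(i) Since $\rho\geq c$, we have $\sigma_t^2\asymp\rho$ and $v_t\asymp\rho$ uniformly, so Assumption~\ref{as:moments} holds. Uniform mean square convergence implies generalization, and Theorem~\ref{thm:iff} gives the two conditions. Conversely, the two conditions imply generalization. Then apply Proposition~\ref{prop:single}(i) at sample size $t+1$, with $\mineig(K+\rho)\geq\rho$, and use exchangeability.

(ii) By Lemma~\ref{lem:curves}(i), $v$ is flat if and only if $s$ is. Since $1+\rho=O\{S(n)\}$, part (ii) of that lemma gives
\[
S(t)\leq s_t\leq S(\lfloor\epsilon t\rfloor)+C\epsilon S(n)\quad\text{for every }\epsilon>0.
\]
Let $n\to\infty$ and then $\epsilon\downarrow0$, noting that $S(n)\leq s_n$. This shows that $s$ is flat if and only if $S$ is. Finally, $(t-u)\eta_t\leq S(u)-S(t)\leq(t-u)\eta_{u+1}$ for $u<t$, so flatness of $S$ is the stated condition.
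\end{proof}

\section{Deferred proofs for particular kernels and penalties}\label{app:kernels}

\subsection{Tempered overfitting}

\begin{proof}[Proof of Corollary~\ref{cor:tempered}]
Part (i) is \eqref{eq:apriori}.

(ii) Suppose $\cR_n\leq\epsilon^2v_n$ for all large $n$, where $0<\epsilon<\vartheta$. Then $|\cC_n|\leq\epsilon v_n$. By \eqref{eq:two},
\[
q_{n+1}-q_n\geq(1-\epsilon^2)v_n>0,\qquad q_{n+1}\leq(n+1)(1+\epsilon)v_n.
\]
Together these give $q_{n+1}\geq q_n(n+1)/(n+\epsilon)$, so $q_n\geq cn^{1-\epsilon}$. The second inequality then gives $v_n\geq cn^{-\epsilon}$, a contradiction.

(iii) By regular variation and \eqref{eq:apriori}, the average of $\cR_t$ over any window is $O(v_n)$. As in the proof of Theorem~\ref{thm:iff}(i), every window contains a $t$ with $\cC_t=o(v_n)$. For such endpoints, \eqref{eq:sum}, summation by parts, and regular variation give
\[
\sum_{t_0<t\leq t_1}\cR_t=t_0v_{t_0}-t_1v_{t_1}+\sum_{t_0\leq t<t_1}v_t+o(nv_n)=nv_n\Big\{\vartheta\int_{t_0/n}^{t_1/n}z^{-\vartheta}\mathrm dz+o(1)\Big\}.
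\]
Choose the endpoints within $\epsilon n$ of $n$ and $2n$, first inside $[n,2n]$ and then outside. Since $\cR_t\geq0$, letting $\epsilon\downarrow0$ proves the claim.
\end{proof}

\subsection{A sufficient condition}

\begin{lemma}[Concentrated predictive variance]\label{lem:suff}
In Example~\ref{ex:ate}, let $\bar s=\bar s_n>0$, and let $\cG=\cG_t$ be events as in Definition~\ref{def:bias}. Suppose $\cA(\alpha_0,\bar s/n)+\cA(\iota,\bar s/n)\to0$. Suppose that, uniformly over each window,
\[
\Prob(\cG)\to1,\qquad\E\{(\sigma_t^2-\bar s1_\cG)^2/\sigma_t^2\}=o(\bar s),\qquad\E(1_\cG/\sigma_t^2\mid W)\leq C/\bar s.
\]
Then $s_t/\bar s\to1$ uniformly over each window, the estimator generalizes, and $e_n(W)=o_p(1)$. If also $\mineig(K+\rho)\geq c\bar s$ with probability approaching one, then $n^{-1}\sum_{i\leq n}\{\beta_i-\alpha_0(W_i)\}^2=o_p(1)$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\E|\sigma_t^2-\bar s1_\cG|=o\{(s_t\bar s)^{1/2}\}$. Hence $s_t/\bar s\to1$, and $\sigma_t^2(W)/\bar s\to1$ in probability. By Lemma~\ref{lem:curves}(i), $v_t\asymp\bar s$ and the curve is flat. Also $\rho\leq s_t=O(\bar s)$.

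Here $g_t=(\iota-\alpha_0)\sigma_t^2-\rho\iota$. Let $f_\alpha$ and $f_\iota$ attain the two approximation errors, and take $f=(\bar s-\rho)f_\iota-\bar sf_\alpha$. Then
\[
g_t-f1_\cG=(\iota-\alpha_0)(\sigma_t^2-\bar s1_\cG)-\rho\iota1_{\cG^c}+1_\cG\{(\bar s-\rho)(\iota-f_\iota)-\bar s(\alpha_0-f_\alpha)\}.
\]
The first two terms are at most $C|\sigma_t^2-\bar s1_\cG|$ in absolute value, so they contribute $o(\bar s)$ to $\cB_t$. The third term and the norm of $f$ contribute at most $C\bar s\{\cA(\alpha_0,\bar s/n)+\cA(\iota,\bar s/n)\}=o(\bar s)$. Now appeal to Theorem~\ref{thm:iff}(i) and Proposition~\ref{prop:single}.
\end{proof}

\subsection{Fixed dimension}

The next lemma is a form of local nondeterminism \citep{pitt}, with a constant close to one.

\begin{lemma}[Predictive variance and distance]\label{lem:local}
Take the kernel \eqref{eq:radial} and $\rho=0$. Let $\delta_t(w)$ be the distance from $x$ to the nearest training covariate in arm $d$. For each $\epsilon\in(0,1)$ there is an $L=L(\epsilon,p)\geq1$ such that
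\[
(1-\epsilon)\psi\{\delta_t(w)/L\}\leq\sigma_t^2(w)\leq2\psi\{\delta_t(w)\}.
\]
\end{lemma}

\begin{proof}
If the arm is empty, then $\sigma_t^2=1=\psi(\infty)$. Otherwise, approximating $\phi(w)$ by its nearest neighbor gives the upper bound.

The RKHS of $e^{-|x-x'|}$ on $\mathbb R^p$ is the Sobolev space of order $(p+1)/2$. Let $\Lambda(z)$ be the supremum of $f(0)^2/\|f\|^2$ in this RKHS, over smooth $f$ supported in the open ball of radius $z$. Rescaling a fixed bump function gives $\Lambda(z)\geq c\min(z,1)$. Smooth functions with compact support are dense, so $\Lambda(z)\to1$ as $z\to\infty$. Hence there is an $L$ with $\Lambda(z)\geq(1-\epsilon)(1-e^{-z/L})$ for all $z$.

Let $\phi_u$ be the feature map of $e^{-u|x-x'|}$, and let $(X_i)$ be the training covariates in arm $d$. For any coefficients $(y_i)$,
\[
\Big\|\phi(d,x)-\sum_iy_i\phi(d,X_i)\Big\|_H^2=\int\Big\|\phi_u(x)-\sum_iy_i\phi_u(X_i)\Big\|^2\mathrm d\nu(u)\geq\int\Lambda\{u\delta_t(w)\}\,\mathrm d\nu(u).
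\]
The inequality follows by testing against functions that vanish at every $X_i$. The right side is at least $(1-\epsilon)\psi\{\delta_t(w)/L\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Sufficiency.} Let $\psi$ be slowly varying and $z_t=t^{-1/p}$. I verify Lemma~\ref{lem:suff} with the sure event and $\bar s=\psi(z_n)$. Note that $\psi(z_t)/\bar s\to1$ uniformly over each window.
\begin{enumerate}
\item Moments. Uniformly in $w$,
\[
\Prob\{\delta_t(w)\leq yz_t\}\leq Cy^p,\qquad\Prob\{\delta_t(w)>yz_t\}\leq e^{-c\min(y^p,t)}.
\]
Concavity gives $\psi(yz)\leq y\psi(z)$ for $y\geq1$. Potter's bound \citep[Theorem 1.5.6]{bingham} gives $\psi(yz)\geq cy^{1/4}\psi(z)$ for $y,z\in(0,1]$. By Lemma~\ref{lem:local}, $\sigma_t^2(w)/\psi(z_t)$ and its reciprocal have second moments bounded uniformly in $t$ and $w$. An empty arm does not affect this conclusion, since it has probability at most $e^{-ct}$ and $\psi(z_t)\geq cz_t$.

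\item Convergence. Lemma~\ref{lem:local} and slow variation give $\sigma_t^2(W)/\psi(z_t)\geq1-o_p(1)$. For the reverse bound, fix $N$, and let $X_{(1)},\ldots,X_{(N)}$ be the nearest neighbors of $X$ in its arm. Approximating $\phi(W)$ by the average of their features,
\[
\sigma_t^2(W)\leq\frac2N\sum_i\psi(|X-X_{(i)}|)-\frac1{N^2}\sum_{i\neq j}\psi(|X_{(i)}-X_{(j)}|).
\]
Each distance here, divided by $z_t$, is tight in $(0,\infty)$. Indeed $|X-X_{(N)}|=O_p(z_t)$, and the expected number of pairs within $yz_t$ of $X$ and within $y'z_t$ of each other is at most $C(yy')^p$. The right side is therefore $\psi(z_t)\{1+N^{-1}+o_p(1)\}$. Since $N$ is arbitrary, $\sigma_t^2(W)/\psi(z_t)\to1$ in probability. By the moment bounds, $\E(\sigma_t^2/\bar s-2+\bar s/\sigma_t^2)\to0$.

\item Approximation. The spectral density of $k_X$ is proportional to
\begin{equation}\label{eq:spectral}
\int u(u^2+|\omega|^2)^{-(p+1)/2}\mathrm d\nu(u),
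\end{equation}
which is at least $c(1+|\omega|^2)^{-(p+1)/2}$. So the RKHS of $k_X$ contains all smooth functions on the cube, and $H$ is dense in $L_2$. Both approximation errors vanish.
\end{enumerate}

\emph{Necessity.} Suppose $\psi$ is not slowly varying. Then there are $\epsilon>0$ and a sequence $z\downarrow0$ with $\psi(z/2)\leq(1-2\epsilon)\psi(z)$. Take $n=\lceil z^{-p}\rceil$, and take $L$ from Lemma~\ref{lem:local}.

Let $\mathcal E$ be the event that the test unit $W=(D,X)$ is treated and $(L+1)z\leq\delta_n(W)\leq L'z$. The lower inequality holds with probability bounded away from zero. The upper one fails with arbitrarily small probability when the constant $L'$ is large. Hence $\Prob(\mathcal E)\geq c$.

On $\mathcal E$, consider any $x'$ in the cube with $|x'-X|\leq z/2$. By Lemma~\ref{lem:local}, $\sigma_n^2(W)$ and $\sigma_n^2(1,x')$ are both at least $(1-\epsilon)\psi(z)$. Also $\|\phi(W)-\phi(1,x')\|_H^2\leq2\psi(z/2)$. By polarization and concavity,
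\[
[\phi(W),\phi(1,x')]_n\geq\epsilon\psi(z),\qquad\sigma_n^2(W)\leq2L'\psi(z).
\]
Adding an untreated unit at $x'$ leaves the projection in the treated arm unchanged, and adds $\phi(1,x')$ to the target of that arm. By Proposition~\ref{prop:closed}, it raises the estimate at $W$ by $[\phi(W),\phi(1,x')]_n/\sigma_n^2(W)\geq\epsilon/(2L')$.

Let $\mathcal F_t$ be the event $|e_t(W)|\geq\epsilon/(4L')$. Let $I_j$ indicate that unit $j$ is untreated and within $z/2$ of $X$. Given $W$, the $I_j$ are independent with mean of order $1/n$. On $\mathcal E\cap\{I_{n+1}=1\}$, either $\mathcal F_n$ or $\mathcal F_{n+1}$ occurs. By exchangeability and Cauchy--Schwarz,
\[
\frac cn\leq\E(1_{\mathcal F_n}I_{n+1})+\frac1{n+1}\E\Big(1_{\mathcal F_{n+1}}\sum_{j\leq n+1}I_j\Big)\leq\frac Cn\left\{\Prob(\mathcal F_n)+\Prob(\mathcal F_{n+1})^{1/2}\right\}.
\]
So $\Prob(\mathcal F_t)$ does not converge to zero.
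\end{proof}

\subsection{High dimension}

I use two known results.

\begin{lemma}[Theorem 5.62 of \citealp{vershynin}]\label{lem:gram}
Let $Z_1,\ldots,Z_N$ be independent isotropic vectors in $\mathbb R^M$ with $|Z_i|^2=M\geq N$. Let $G_{il}=Z_i^\top Z_l/M$. Then $\E\|G-I\|_{op}\leq C\{\ln N\cdot\E\max_i\sum_{l\neq i}G_{il}^2\}^{1/2}$.
\end{lemma}

\begin{lemma}[Theorem 9.21 of \citealp{odonnell}]\label{lem:bonami}
Under the uniform distribution on $\{-1,1\}^p$, a polynomial $f$ of degree at most $j$ satisfies $\|f\|_q\leq(q-1)^{j/2}\|f\|_2$ for $q\geq2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
I verify Lemma~\ref{lem:suff} with $\bar s=\rho+\tau$. Let $\chi_S(x)=\prod_{i\in S}x_i$. Expanding the power gives $(x^\top x'/p)^j=\sum_Sa_{jS}\chi_S(x)\chi_S(x')$, where $a_{jS}\geq0$ and $a_{jS}=j!/p^j$ if $|S|=j$.
\begin{enumerate}
\item Smallest eigenvalue. Fix a window. By rejection sampling, with probability approaching one, all of the covariates involved form a subsample of $N=O(n)$ independent uniform points. Fix $j>\ell$, and apply Lemma~\ref{lem:gram} to the vectors $(\chi_S)_{|S|=j}$ at these points, with $M=\binom pj$.

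By Lemma~\ref{lem:bonami}, $\|G_{il}^2\|_q\leq(2q)^j/M$ for $i\neq l$. Taking $q=\ln N$ gives $\E\max_i\sum_{l\neq i}G_{il}^2\leq eN(2\ln N)^j/M$. Since $N/M=O(p^{-\epsilon})$, we have $\|G-I\|_{op}=o_p(1)$. Also $Mj!/p^j\to1$.

Sum over $\ell<j\leq j_0$ and let $j_0\to\infty$. The covariate kernel matrix then has smallest eigenvalue at least $\tau-o_p(1)$. So does $K$, which is a direct sum of two of its principal submatrices.

\item Concentration. Let $\cG$ be the event that the kernel matrix of $(W_1,\ldots,W_t,W)$ has smallest eigenvalue at least $\tau/2$. Uniformly over the window, $\Prob(\cG)\to1$ and $\sigma_t^2(W)\geq\bar s-o_p(1)$. In particular $v_t\geq c$, so $\cG$ is eventually admissible in Definition~\ref{def:bias}.

The tensor features of degree at most $\ell$ span a space of dimension at most $J=2\sum_{j\leq\ell}p^j=o(n)$. The remaining features have squared norm $\tau$. Hence $\sum_{j>J}\eta_j\leq\tau$, and Lemma~\ref{lem:curves}(ii) gives $s_t\leq\bar s+o(1)$. Therefore $\E|\sigma_t^2(W)-\bar s|\to0$. Since $\sigma_t^2\leq1+\rho$ always and $\sigma_t^2\geq\tau/2$ on $\cG$, the displayed conditions of Lemma~\ref{lem:suff} hold.

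\item Approximation. The condition on $\alpha_0$ holds by hypothesis, and $\|\iota\|_H^2\leq2/F_0$. More generally, the expansion shows that a bounded polynomial of degree at most $\ell$ has squared RKHS norm $O(p^\ell)=o(n)$. This justifies the example given after the theorem.
\end{enumerate}
Lemma~\ref{lem:suff} now gives the first two conclusions. The last follows from Proposition~\ref{prop:closed}, because $1/\{1-h_n(W)\}=\sigma_n^2(W)/\rho\to1+\tau/\rho$ in probability.
\end{proof}

\subsection{Efficiency and large penalties}

\begin{proof}[Proof of Corollary~\ref{cor:efficient}]
Here $\nu(u,\infty)=1/\ln u$ for $u\geq e$. Hence $\psi(z)=\int_0^\infty e^{-y}\nu(y/z,\infty)\,\mathrm dy\sim1/\ln(1/z)$, which is slowly varying. By the proof of Theorem~\ref{thm:fixed}, Lemma~\ref{lem:suff} applies with $\bar s\sim p/\ln n$.

With probability approaching one, all covariates are at least $n^{-3}$ apart. For $u\geq n^4$, the kernel matrix of $e^{-u|x-x'|}$ then has off-diagonal entries at most $e^{-n}$, so its smallest eigenvalue is at least $1/2$. Integrating over $u$ gives $\mineig(K)\geq1/(8\ln n)$. With $\varepsilon_i=\beta_i-\alpha_0(W_i)$, Lemma~\ref{lem:suff} yields $n^{-1}\sum_i\varepsilon_i^2=o_p(1)$. Consistency follows from Cauchy--Schwarz and the law of large numbers.

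In \eqref{eq:spectral}, restrict the integral to $u\in[y,2y]$ with $y=e+|\omega|$. This shows that the spectral density is at least $cy^{-p}/\ln^2y$. The RKHS of $k_X$ therefore contains every Sobolev space of order greater than $p/2$, so $\gamma_0\in H$. By the definition of $r_n$,
\[
\hat\theta=\frac1n\sum_i[m(W_i,\gamma_0)+\alpha_0(W_i)\{Y_i-\gamma_0(W_i)\}]+\frac1n\sum_i\varepsilon_i\{Y_i-\gamma_0(W_i)\}-\frac{\langle\gamma_0,r_n\rangle_H}n.
\]
Given $(W_i)$, the second term has mean zero and variance $o_p(1/n)$. The third term is $o_p(n^{-1/2})$, because $\E\|r_n\|_H^2\leq q_n\leq2nv_{\lfloor n/2\rfloor}=o(n)$. Apply the central limit theorem to the first term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
For nonrandom $f\in H$, we have $\|r_n\|_H^2\geq2\rho\langle f,r_n\rangle_H-\rho^2\|f\|_H^2$ and $\beta_i^2\geq2\beta_if(W_i)-f(W_i)^2$. Substitute both into the loss, take expectations, and optimize over $f$. This gives
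\[
q_n\geq n\rho\{\|\alpha_0\|_2^2-\cA(\alpha_0,\lambda)\}.
\]
By $\sigma_t^2\geq\rho$, \eqref{eq:two}, and Lemma~\ref{lem:curves}(i),
\[
\rho\sum_{t<n}\E\|e_t\|_2^2\leq\sum_{t<n}v_t-q_n\leq n\rho\,\cA(\alpha_0,\lambda)+\bar C\sum_{t<n}(s_t-\rho).
\]
Since $\rho\geq1$, we have $\sigma_t^2/\rho\in[1,2]$, and so $\sigma_t^2/\rho-1\leq2\ln(\sigma_t^2/\rho)$. By Gram--Schmidt, $\prod_{t<n}\{\sigma_t^2(W_{t+1})/\rho\}=\det(I+K/\rho)=\det(I+\hat T/\lambda)$. Concavity of the log determinant then gives $\sum_{t<n}(s_t-\rho)\leq2\rho\sum_j\ln(1+\eta_j/\lambda)$. Divide by $n\rho$ and apply Jensen's inequality.
\end{proof}

\end{document}
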